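# Optimal neural network size for reaction–diffusion equations in heterogeneous media

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can approximate solutions of reaction–diffusion equations. How large they must be has remained unknown when the medium is heterogeneous and only its contrast $K$, the ratio of the largest to the smallest diffusivity, is controlled.

We answer this question for the time-dependent Fisher–KPP equation in every space dimension $d$. For every $K>1$ and every fixed number of layers $L\ge2$, the optimal size of a ReLU network with uniform interior error $\varepsilon$ is $\varepsilon^{-\gamma_d(K)+o(1)}$. The exponent depends neither on $L$ nor on the growth rate, so two layers always attain it.

In one and two dimensions, $\gamma_d(K)=d$ at every contrast. In three or more dimensions, $\gamma_d(K)=d$ at small contrast, but $\gamma_d(K)=\exp(\Theta(\sqrt K))$ at large contrast. Unlimited depth can at most halve the exponent.

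## 1 Introduction

The Fisher–KPP equation

$$\partial_tu=\nabla\cdot(D(x)\nabla u)+ru(1-u),\qquad 1\le D\le K,\tag{1}$$

describes a population that spreads and grows up to a carrying capacity. In applications such as tumor growth, $D$ changes sharply between tissues whose geometry is complicated. One usually knows the range of $D$ but has no useful bound on its derivatives.

A neural solver can only be as accurate as the best network of its size. Feng [1] studied this limit for (1), using two layers in one dimension and three layers in two. That paper asks what happens for non-homogeneous planar problems, what happens in three dimensions, and whether depth or width can be reduced.

We answer these questions for heterogeneous media with matching upper and lower exponents. The optimal size is $\varepsilon^{-\gamma_d(K)+o(1)}$ at every fixed depth $L\ge 2$ (Theorem 1). The exponent behaves as follows (Theorems 2 and 3).

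| Space dimension | Contrast | $\gamma_d(K)$ |
|---|---|---|
| $d=1,2$ | every $K>1$ | $d$ |
| $d\ge3$ | $1<K\le K_d$ | $d$ |
| $d\ge3$ | large $K$ | between $e^{c_d\sqrt K}$ and $e^{C_d\sqrt K}$ |

In particular, no bound $C(K)\varepsilon^{-p}$ with $p$ independent of $K$ can hold in three dimensions, at any depth.

## 2 Related works

In 1993, Barron [2] obtained rates for two-layer networks by sampling an integral representation. Petrushev [3] proved rates on Sobolev classes in $L^2$. Siegel [4] found optimal Besov rates for deep networks. Mao, Siegel and Xu [5] treated shallow networks through the Radon transform, and Wang [6] treated critical Besov classes with error in $H^m$. These results take the smoothness of the target as given.

For differential equations, Marwah, Lipton and Risteski [7] and Chen, Lu and Lu [8] assume that the coefficients are themselves well represented by networks. Schaeffer [9] bounds the size of networks for semilinear equations, in a setting where solutions are $C^1$ in space. The argument in [1] concerns smooth steady states and combines a gradient bound with a uniform grid.

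For $d\ge2$, the contrast alone gives no gradient bound. In 1972, Piccinini and Spagnolo [10] showed that the optimal planar Hölder exponent for scalar media is $\frac4\pi\arctan K^{-1/2}$, attained by a checkerboard. The Harnack inequality of Bombieri and Giusti [11] gives an exponent of at least $e^{-C\sqrt K}$ in every dimension. In 2026, Guerra [12] proved that this is sharp for matrix coefficients when $d\ge3$. His solution has a single singular point, which adaptive refinement resolves with no loss in exponent. We start from a variant of his example and make the singularity branch repeatedly, using maps of bounded length distortion [13].

Our other tools also have precedents. Adaptive partitions go back to Birman and Solomyak [14], and Bonito, DeVore and Nochetto [15] studied adaptive finite elements for discontinuous coefficients. Yarotsky [16] derived approximation lower bounds from VC dimension. Replacing a matrix coefficient by scalar laminates is a classical idea of Marino, Spagnolo, Raitums and Tartar; see [17]. To our knowledge, neither the optimal network exponent for these media nor its change of behavior at $d=3$ was known.

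## 3 Problem Setup

Throughout, $Q=[0,1]^d$, $\Omega=(-1,2)^d$ and $I=(-1,2)$. Constants $c,C$ may depend on $d,K,r$ and fixed auxiliary parameters. They never depend on the particular medium, solution or accuracy. Constants $c_d,C_d$ depend only on $d$.

### 3.1 Domain discretization

A dyadic cube $R$ has *level* $j$ if its side is $2^{-j}$. We write $kR$ for the open concentric cube with $k$ times the side. Thus $3Q=\Omega$, and $R'\subset R$ implies $3R'\subset3R$.

Let $\mathcal H(K)$ consist of all $v\in H^1(\Omega)$ with $0\le v\le1$ and $\nabla\cdot(D\nabla v)=0$ for some measurable $D:\Omega\to[1,K]$. We subdivide a cube whenever $v$ oscillates too much near it. For $0<\theta<1$, the largest possible number of subdivisions is

$$T_K(\theta)=\sup_{v\in\mathcal H(K)}\#\{R\subset Q\text{ dyadic}:\operatorname{osc}_{3R}v>\theta\}.$$

The De Giorgi–Nash estimate, (F1) below, gives $\operatorname{osc}_{3R}v\le C2^{-\alpha j}$ at level $j$. Hence only $C\log(2/\theta)$ levels contribute, and $T_K(\theta)$ is finite.

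**Lemma 1.** *The limit*

$$\gamma_d(K)=\lim_{\theta\to0}\frac{\log T_K(\theta)}{\log(1/\theta)}$$

*exists, lies in $[d,\infty)$, and is nondecreasing in $K$. If $p>\gamma_d(K)$, $R_0$ is dyadic, and $v\in H^1(3R_0)$ is a bounded solution of $\nabla\cdot(D\nabla v)=0$ with $1\le D\le K$, then*

$$\sum_{R\subset R_0}(\operatorname{osc}_{3R}v)^p\le C(\operatorname{osc}_{3R_0}v)^p.\tag{2}$$

**Proof of Lemma 1.** The function $(x_1+1)/3$ shows that $T_K(\theta)\ge\max(1,c\theta^{-d})$. Monotonicity in $K$ is clear.

Fix $v\in\mathcal H(K)$. There are at most $2^dT_K(\theta_1)$ maximal dyadic cubes $R'\subset Q$ with $\operatorname{osc}_{3R'}v\le\theta_1$. On each $3R'$, the function $(v-\inf_{3R'}v)/\theta_1$ rescales to an element of $\mathcal H(K)$. Therefore

$$T_K(\theta_1\theta_2)\le T_K(\theta_1)+2^dT_K(\theta_1)T_K(\theta_2)\le2^{d+1}T_K(\theta_1)T_K(\theta_2).$$

Fekete's lemma along $\theta=2^{-k}$, together with monotonicity in $\theta$, gives a finite limit. After normalization, the left side of (2) is at most $\sum_{k\ge0}2^{-kp}T_K(2^{-k-1})<\infty$. ∎

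### 3.2 Neural Network Approximation Power Theorems

An $L$-layer network is a composition of $L$ affine maps with the ReLU applied between them. Its *size* is the number of nonzero weights and biases, whose magnitudes are unrestricted. A two-layer network has one hidden layer, and its size is at most a constant times its number of neurons.

The next two theorems are proved in the Appendix. In both, $0<\varepsilon<1/2$ and $f(x,t)$ is continuous and supported in $\Omega\times I$.

**Theorem A (one space dimension).** *Let $d=1$. Suppose that $\partial_t^mf$ is continuous, and $1$-Lipschitz in $x$, for $0\le m\le5$. Then a two-layer network with at most $C\varepsilon^{-1}\log^2(1/\varepsilon)$ neurons is within $\varepsilon$ of $f$ on $[0,1]^2$.*

**Theorem B (higher dimensions).** *Let $p\ge2$, $\alpha>0$ and $m\ge1$. Suppose that $|f|+|\partial_t^mf|\le1$ and, for all $z,t$,*

$$\|f(\cdot+z,t)-f(\cdot,t)\|_\infty\le|z|^\alpha,\qquad \|f(\cdot+z,t)-f(\cdot,t)\|_p\le|z|^{d/p}.$$

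*Then a two-layer network with at most $C\varepsilon^{-p-1/m}\log^{p+2}(1/\varepsilon)$ neurons is within $\varepsilon$ of $f$ on $[0,1]^{d+1}$.*

A class of functions *shatters* $x_1,\dots,x_M$ if there are thresholds $\tau_i$ such that $(h(x_i)-\tau_i)_i$ takes every sign pattern as $h$ ranges over the class. Bartlett, Harvey, Liaw and Mehrabian [18] proved that a fixed ReLU architecture with $W$ parameters and $L$ layers shatters at most $CWL\log(2W)$ points.

After idle neurons are deleted, networks of size at most $W$ fall into at most $(CW)^{CW}$ architectures, each with at most $W$ layers. By Sauer's lemma, if networks of size at most $W$ with at most $L$ layers shatter $M$ points, then

$$M\le CW\min(L,W)\log(2W).\tag{3}$$

### 3.3 Reaction–Diffusion Equation

Fix $r\ge0$ and put $F(u)=ru(1-u)$. Let $\mathcal U(K)$ be the set of all local weak solutions $u:\Omega\times I\to[0,1]$ of (1), as $D$ ranges over measurable functions $\Omega\to[1,K]$.

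Define $N_L(\varepsilon)$ as the least $W$ such that every $u\in\mathcal U(K)$ is within $\varepsilon$, uniformly on $Q\times[0,1]$, of a network with size at most $W$ and at most $L$ layers. The value $L=\infty$ means that depth is unrestricted.

### 3.4 Assumptions

The diffusivity is scalar and independent of time. We assume no smoothness and prescribe no initial or boundary data. We use the maximum principle, Caccioppoli's inequality and the following classical facts, in which $1\le D\le K$.

- **(F1)** Solutions of $\nabla\cdot(D\nabla v)=0$ have interior $C^\alpha$ norm bounded by a constant times their $L^2$ norm [19]. One can take $\alpha=\alpha(d,K)\ge e^{-C_d\sqrt K}$ [11].
- **(F2)** If $w\in H_0^1$ on a cube of side $\ell$ and $\nabla\cdot(D\nabla w)=g$, then $\|w\|_\infty\le C\ell^2\|g\|_\infty$ [19].
- **(F3)** For $d\ge3$ there is $K_d>1$ such that, when $K\le K_d$, the gradients of functions in $\mathcal H(K)$ are uniformly bounded in $L^d_{\rm loc}(\Omega)$ [20].
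- **(F4)** Weak solutions of $\partial_tz-\nabla\cdot(D\nabla z)=bz+g$ have interior Hölder norms controlled by $\|z\|_2$, $\|b\|_\infty$ and $\|g\|_\infty$ [21].
- **(F5)** On symmetric matrix fields with fixed ellipticity bounds, $H$-convergence is metrizable, local, and implied by almost everywhere convergence. It implies weak $H^1$ convergence of solutions with fixed Dirichlet data. Fine, equally thick layers of two scalar values $H$-converge to the matrix with their harmonic mean in the normal direction and their arithmetic mean in the tangential directions [17].

We also use pullbacks. For a Lipschitz map $P$ with $\det\nabla P\ge c>0$, set

$$P^*\sigma=(\det\nabla P)(\nabla P)^{-1}(\sigma\circ P),\qquad P^*A=(\det\nabla P)(\nabla P)^{-1}(A\circ P)(\nabla P)^{-T}.$$

Then $(P^*A)\nabla(v\circ P)=P^*(A\nabla v)$. If $\sigma$ is divergence free, then so is $P^*\sigma$ in the two cases we need. For bi-Lipschitz $P$ this is a change of variables. For smooth $\sigma$ it follows from Piola's identity by mollifying $P$.

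## 4 Theoretical Analysis of Neural Network's approximation power

Five lemmas precede the main theorems. The first two transfer (2) to the Fisher–KPP equation and lead to the upper bound.

**Lemma 2.** *Let $p>\gamma_d(K)$, and let $R_0$ be dyadic with side at most $1$. If $w\in H^1(3R_0)$ solves $\nabla\cdot(D\nabla w)=g$, then for every $j$,*

$$\Big(\sum_{R\subset R_0,\ \text{level }j}(\operatorname{osc}_{3R}w)^p\Big)^{1/p}\le C(\|w\|_\infty+\|g\|_\infty).$$

**Proof of Lemma 2.** By scaling, assume that $R_0=Q$ and $\|w\|_\infty+\|g\|_\infty\le1$. For each $R$, let $w_R\in H^1_0(3R)$ solve the same equation. By (F2), $|w_R|\le C4^{-k}$ when $R$ has level $k$.

If $R$ has level $j$ and ancestors $R_0\supset\dots\supset R_j=R$, then on $3R$,

$$w=(w-w_{R_0})+\sum_{k=1}^j(w_{R_{k-1}}-w_{R_k})+w_R.$$

The $k$-th difference depends only on $R_k$, solves the homogeneous equation in $3R_k$, and is bounded by $C4^{-k}$. Apply (2) in each of the $2^{kd}$ cubes of level $k$, and bound the last term by its supremum. Minkowski's inequality gives the bound $C\sum_{k\le j}2^{kd/p}4^{-k}$. This is at most $C$ because $p>d$. ∎

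**Lemma 3.** *For each $m\ge0$, the derivatives $\partial_t^mu$, $u\in\mathcal U(K)$, have uniformly bounded Hölder norms on compact subsets of $\Omega\times I$. Each slice $w=\partial_t^mu(\cdot,t)$ lies in $H^1_{\rm loc}(\Omega)$, and $\nabla\cdot(D\nabla w)$ is uniformly bounded on such subsets.*

**Proof of Lemma 3.** The Hölder bound for $u$ is (F4). Suppose that $u,\dots,\partial_t^mu$ are locally bounded weak solutions of the corresponding differentiated equations, and put $y=\partial_t^mu$. The source $\partial_t^mF(u)$ is locally bounded.

Mollify in time and test with $\zeta^2\partial_ty$, where $\zeta$ is a cutoff. Since $D$ is independent of time,

$$\iint\zeta^2|\partial_ty|^2\le C\iint_{\operatorname{supp}\zeta}(1+|\nabla y|^2)\le C.$$

Thus the time difference quotients $z$ of $y$ are bounded in $L^2_{\rm loc}$.

For $m\ge1$, the source is $F'(u)y$ plus a polynomial in $u,\dots,\partial_t^{m-1}u$. For $m=0$ it is $F(u)$. In both cases, $z$ solves an equation as in (F4), with $b$ and $g$ locally uniformly bounded. By (F4) and Caccioppoli's inequality we may pass to the limit, which completes the induction.

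Finally, $\nabla\cdot(D\nabla\partial_t^mu)=\partial_t^{m+1}u-\partial_t^mF(u)$ for almost every $t$. Continuity and the elliptic Caccioppoli inequality extend this to every $t$. ∎

For the lower bound, we will deform one solution independently in many cubes. This makes the medium anisotropic and slightly increases its contrast. Lemmas 4 and 5 deal with these two effects.

**Lemma 4.** *Let $A$ be a measurable symmetric matrix field with eigenvalues in $[a_-,a_+]\subset(0,\infty)$. Suppose that at each point the ratio of its extreme eigenvalues is at most $\kappa$. If $v\in H^1(\Omega)$, $0\le v\le1$ and $\nabla\cdot(A\nabla v)=0$, then $v$ is a locally uniform limit of elements of $\mathcal H(K)$, where*

$$K=\frac{a_+}{a_-}\Big(1+\sqrt{1-1/\kappa}\Big)^2\le\frac{4a_+}{a_-}.$$

*The approximating diffusivities can be taken smooth.*

**Proof of Lemma 4.** At each point, let $\mu$ be the largest eigenvalue of $A$. Put $M=\mu\,\mathrm{Id}-A\ge0$ and $\xi=\nabla v$, and define

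$$A'=\mu\,\mathrm{Id}-\frac{M\xi\otimes M\xi}{\xi\cdot M\xi}.$$

The fraction is taken to be zero when $M\xi=0$. Then $A'\xi=A\xi$, and Cauchy–Schwarz gives $A\le A'\le\mu\,\mathrm{Id}$. The matrix $A'$ has one eigenvalue $\lambda\ge\max(a_-,\mu/\kappa)$, and all its other eigenvalues equal $\mu$.

Put $s=\sqrt{1-\lambda/\mu}\le s_0:=\sqrt{1-1/\kappa}$. The numbers $\mu(1+s)$ and $\mu(1-s)=\lambda/(1+s)$ have arithmetic mean $\mu$ and harmonic mean $\lambda$. Both lie in the interval $[a_-/(1+s_0),\,a_+(1+s_0)]$.

Approximate $A'$ almost everywhere by fields of the same form that are constant on small cubes. Laminate in each cube, and then mollify. By (F5), $A'$ is an $H$-limit of smooth scalar fields with values in this interval.

The corresponding solutions with the boundary values of $v$ lie in $[0,1]$ and converge weakly to $v$. By (F1), they converge locally uniformly. Dividing the coefficients by $a_-/(1+s_0)$ finishes the proof. ∎

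**Lemma 5.** *The function $\gamma_d$ is continuous on $(1,\infty)$.*

**Proof of Lemma 5.** Fix $K>1$ and $p>q>\sup_{K'<K}\gamma_d(K')$. It suffices to find $K_+>K$ with $\gamma_d(K_+)\le p$. We will write any solution of contrast $K_+$ as a combination of solutions of contrast below $K$, up to a very small error.

Put $K_+=1+(K-1)(1+\eta)$, with $\eta\in(0,1/2)$ to be chosen. Let $v\in\mathcal H(K_+)$ have diffusivity $D$. For $0\le s\le1$, put $D_s=D-s(D-1)$. On $\Omega'=(-3/4,7/4)^d$, let $v_s$ solve $\nabla\cdot(D_s\nabla v_s)=0$ with the boundary values of $v$. Then $v_0=v$ and $0\le v_s\le1$. For $s\ge\eta$,

$$1\le D_s\le1+(K-1)(1-\eta^2)<K.$$

Differentiation in $s$ gives

$$\nabla\cdot(D_s\nabla\partial_s^mv_s)=m\,\nabla\cdot\big((D-1)\nabla\partial_s^{m-1}v_s\big).$$

Since $\|v\|_{H^1(\Omega')}\le C$, the energy estimate yields $\|\partial_s^mv_s\|_{H^1(\Omega')}\le C(2K)^mm!$.

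Interpolate at the nodes $s_i=\eta(1+i/m)$, $0\le i\le m$, and evaluate at $s=0$. This gives $v=\sum_i\ell_iv_{s_i}+e$, where the Lagrange weights and remainder satisfy

$$\sum_i|\ell_i|\le\sum_i\frac{(2m)^m}{i!(m-i)!}\le16^m,\qquad\|e\|_{L^2(\Omega')}\le C(4K\eta)^m.$$

Let $\alpha=\alpha(d,2K)$. By (F1), the interior $C^\alpha$ norm of $e$ is at most $C16^m$. Interpolating between $L^2$ and $C^\alpha$, with $\nu=\alpha/(\alpha+d/2)$, gives

$$|e|\le C\big(16(4K\eta)^\nu\big)^m\quad\text{on }[-1/4,5/4]^d.$$

For $j\ge2$, let $V_j(w)$ be the $\ell^p$ norm of $\operatorname{osc}_{3R}w$ over the cubes $R\subset Q$ of level $j$. Apply (2) with exponent $q$ in the cubes of level $2$, and combine it with (F1). We get $V_j(v_{s_i})\le C_\eta2^{-\kappa j}$, where $\kappa=\alpha(1-q/p)$ is independent of $\eta$. Since $p>d$,

$$V_j(v)\le C_\eta16^m2^{-\kappa j}+C2^j\big(16(4K\eta)^\nu\big)^m.$$

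Choose $\eta$ so that $16(4K\eta)^\nu\le2^{-4/\kappa}$, and take $m=\lceil\kappa j/4\rceil$. Then $V_j(v)$ is bounded uniformly in $j$ and $v$. Hence $T_{K_+}(\theta)\le C\theta^{-p}\log(2/\theta)$, as required. ∎

The last lemma recovers $\mathcal H(K)$ from Fisher–KPP solutions with the given growth rate.

**Lemma 6.** *For each $k\ge1$ there are constants $c_0,\dots,c_k$ and $\delta_0>0$ with the following property. For all $v\in\mathcal H(K)$ and $0<\delta<\delta_0$, there are $u_0,\dots,u_k\in\mathcal U(K)$, with the same diffusivity as $v$, such that*

$$\Big\|v-\delta^{-1}\sum_{i=0}^kc_iu_i(\cdot,0)\Big\|_\infty\le C\delta^k.$$

**Proof of Lemma 6.** Let $U'=F(U)$ with $U(0)=1/2$, and put $\beta(t)=\exp\int_0^tF'(U)$. Define

$$\mathcal Lw=\partial_tw-\nabla\cdot(D\nabla w)-F'(U)w.$$

Then $\mathcal L(\beta v)=0$, and $U+w$ solves (1) exactly when $\mathcal Lw=-rw^2$.

Let $G$ invert $\mathcal L$ on $\Omega\times I$ with zero initial and lateral data. By the maximum principle, its norm on $L^\infty$ is bounded in terms of $r$. For complex $s$ in a disc depending only on $r$, Picard iteration therefore solves

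$$w_s=s\beta v-rG(w_s^2).$$

The solution is holomorphic in $s$ with values in $L^\infty$. It satisfies $\|w_s\|_\infty\le C|s|$ and $\partial_sw_s|_{s=0}=\beta v$. Since $U$ stays away from $0$ and $1$ on $I$, we have $U+w_s\in\mathcal U(K)$ for small real $s$.

Choose $c_i$ so that $\sum_ic_iP(i)=P'(0)$ for all polynomials $P$ of degree at most $k$, and put $u_i=U+w_{i\delta}$. Taylor's formula and Cauchy's estimates give $\sum_ic_iu_i=\delta\beta v+O(\delta^{k+1})$. Now set $t=0$. ∎

### 4.1 Approximation of Fisher–KPP Equation

**Theorem 1.** *Let $d\ge1$, $K>1$ and $r\ge0$. For every fixed $2\le L<\infty$,*

$$\lim_{\varepsilon\to0}\frac{\log N_L(\varepsilon)}{\log(1/\varepsilon)}=\gamma_d(K).$$

*With unrestricted depth, $N_\infty(\varepsilon)\ge\varepsilon^{-\gamma_d(K)/2+o(1)}$. Both lower bounds remain valid if only smooth diffusivities are allowed and only $u(\cdot,0)$ is to be approximated.*

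**Proof of Theorem 1.**

*Step 1: upper bound.* Let $u\in\mathcal U(K)$ and $f=\chi u$, where $\chi$ is smooth, equals $1$ on $[0,1]^{d+1}$, and is supported in $(-1/2,3/2)^{d+1}$. Lemma 3 bounds a Hölder norm of $f$ and each of its time derivatives.

Suppose that $d=1$. For $w=\partial_t^mu(\cdot,t)$, both $w$ and $(Dw')'$ are locally bounded, and hence so is $w'$. Theorem A gives $N_2(\varepsilon)\le C\varepsilon^{-1}\log^2(1/\varepsilon)$. This suffices because $\gamma_1(K)\ge1$.

Suppose that $d\ge2$, and take $p>\gamma_d(K)\ge d$. Let $j\ge4$ and $|z|\le2^{-j}$. For a cube of level $j$ whose triple meets the spatial support of $\chi$, we have $\operatorname{osc}_{3R}f(\cdot,t)\le C\operatorname{osc}_{3R}u(\cdot,t)+C2^{-j}$. Apply Lemmas 2 and 3 in the cubes of level $3$ that make up $[-5/8,13/8]^d$. This gives

$$\|f(\cdot+z,t)-f(\cdot,t)\|_p^p\le2^{-jd}\sum_{\text{level }j}\big(\operatorname{osc}_{3R}f(\cdot,t)\big)^p\le C2^{-jd}.$$

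So the left side is at most $C|z|^d$ for small $z$, and trivially also for large $z$. Theorem B applies to a constant multiple of $f$, for every $m$. Letting $m\to\infty$ and $p\downarrow\gamma_d(K)$, we obtain

$$N_L(\varepsilon)\le N_2(\varepsilon)\le\varepsilon^{-\gamma_d(K)+o(1)}.$$

*Step 2: many independent pairs of points.* Fix $K'\in(1,K)$. Choose $\eta\in(0,1/2)$ so small that Lemma 4 yields contrast at most $K$ for $A=\Phi^*(D\,\mathrm{Id})$ whenever $1\le D\le K'$ and $\|\nabla\Phi-\mathrm{Id}\|\le\eta$.

Let $\theta$ be small, and take $v\in\mathcal H(K')$ attaining $T_{K'}(\theta)$. Some level $j\ge3$ contains at least $cT_{K'}(\theta)/\log(1/\theta)$ cubes with $\operatorname{osc}_{3R}v>\theta$. Keep a fixed fraction of them so that the cubes $5R$ are disjoint. These lie in $(-1/4,5/4)^d$.

In each $3R$, subdivide a segment along which $v$ increases by more than $\theta$. This produces $x_R,y_R\in3R$ with

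$$|y_R-x_R|\le\eta2^{-j},\qquad v(y_R)-v(x_R)\ge4c_*\theta,$$

where $c_*>0$ depends only on $d$ and $\eta$. Keeping a further fraction $3^{-d}$, we may assume that all $x_R$ lie in one cube $Q'\subset[-1/4,5/4]^d$ of side $1/2$. Note that $3Q'\subset\Omega$. The number of remaining cubes is

$$M\ge cT_{K'}(\theta)/\log(1/\theta).$$

*Step 3: every sign pattern occurs.* For a subset $S$ of these cubes, put

$$\Phi_S(x)=x+\sum_{R\in S}\big(1-2^j|x-x_R|\big)_+(y_R-x_R).$$

The summands vanish outside the disjoint cubes $5R$, so $\|\nabla\Phi_S-\mathrm{Id}\|\le\eta$. Thus $\Phi_S$ is a bi-Lipschitz map of $\Omega$ onto itself. At $x_R$, the function $v\circ\Phi_S$ equals $v(y_R)$ if $R\in S$, and $v(x_R)$ otherwise.

Put $\tau_R=(v(x_R)+v(y_R))/2$. Lemma 4 gives $w_S\in\mathcal H(K)$, with smooth diffusivity, such that

$$w_S(x_R)>\tau_R+c_*\theta\quad(R\in S),\qquad w_S(x_R)<\tau_R-c_*\theta\quad(R\notin S).$$

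Restrict to $3Q'$ and rescale $Q'$ to $Q$. The functions remain in $\mathcal H(K)$, and the $M$ points now lie in $Q$.

*Step 4: lower bound.* Fix $k$, and put $\delta=c\theta^{1/k}$ and $\varepsilon=\delta^{k+1}$. Apply Lemma 6 to $w_S$, and replace each $u_i$ by a network with error $\varepsilon$. The resulting linear combination is a network with at most $L$ layers and size at most $W=CN_L(\varepsilon)$. If $c$ is small, it is within $C\delta^k<c_*\theta$ of $w_S$ on $Q$.

These networks shatter the $M$ points. By (3),

$$cT_{K'}(\theta)/\log(1/\theta)\le CW\min(L,W)\log(2W).$$

For fixed $L$ it follows that

$$\liminf_{\varepsilon\to0}\frac{\log N_L(\varepsilon)}{\log(1/\varepsilon)}\ge\frac{k}{k+1}\gamma_d(K').$$

For $L=\infty$ we obtain half of this. Let $k\to\infty$ and $K'\uparrow K$, and use Lemma 5. ∎

#### 4.1.1 Approximation on 1D and 2D Fisher–KPP Equation

**Theorem 2.** *For every $K>1$, we have $\gamma_1(K)=1$ and $\gamma_2(K)=2$.*

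**Proof of Theorem 2.** The lower bounds are in Lemma 1. If $d=1$ and $v\in\mathcal H(K)$, then $Dv'$ is constant. Hence $|v'|\le K$ and $T_K(\theta)\le C/\theta$.

Let $d\ge2$, and let $R\subset Q$ have level $j\ge2$. By (F1) and Poincaré's inequality,

$$(\operatorname{osc}_{3R}v)^2\le C2^{j(d-2)}\int_{4R}|\nabla v|^2.\tag{4}$$

The cubes $4R$ of one level have bounded overlap. By Caccioppoli's inequality, level $j$ therefore contributes at most $C2^{j(d-2)}\theta^{-2}$ cubes to $T_K(\theta)$. It contributes none unless $2^j\le C\theta^{-1/\alpha}$. Thus

$$\gamma_d(K)\le2+\frac{d-2}{\alpha(d,K)}.\tag{5}$$

For $d=2$, this is the claim. ∎

#### 4.1.2 Approximation on high dimensional Fisher–KPP Equation

**Theorem 3.** *Let $d\ge3$. Then $\gamma_d(K)=d$ for $1<K\le K_d$. For all sufficiently large $K$,*

$$e^{c_d\sqrt K}\le\gamma_d(K)\le e^{C_d\sqrt K}.$$

**Proof of Theorem 3.** By (4) and Hölder's inequality, $(\operatorname{osc}_{3R}v)^d\le C\int_{4R}|\nabla v|^d$. For $K\le K_d$, (F3) then gives $T_K(\theta)\le C\theta^{-d}\log(2/\theta)$. The upper bound for large $K$ follows from (5) and (F1). It remains to prove the lower bound.

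*Step 1: one axially symmetric singularity.* This step is a variant of Guerra's construction [12]. Let $\Lambda\ge1$, $\omega=x/|x|$ and $V(\omega)=\Lambda\omega_d^2$. The spherical gradient satisfies $|\nabla V|\le\Lambda$. Split a vector as $\xi=\xi_r\omega+\xi_T$, with $\xi_T\perp\omega$, and define a symmetric field by

$$A_0(x)\xi\cdot\xi=\Lambda^2\xi_r^2+|\xi_T+\xi_r\nabla V(\omega)|^2.$$

Its eigenvalues lie in $[1/3,3\Lambda^2]$. In the coordinates $s=\log|x|-V(\omega)$ and $\omega$, the energy is

$$\int A_0\nabla v\cdot\nabla v\,dx=\iint\big(\Lambda^2|\partial_sv|^2+|\nabla_\omega v|^2\big)e^{(d-2)(s+V)}\,ds\,d\omega.$$

Minimize

$$\frac{\int_{S^{d-1}}|\nabla f|^2e^{(d-2)V}}{\int_{S^{d-1}}f^2e^{(d-2)V}}$$

over nonzero odd functions of $\omega_d$. By the symmetries of $V$, a minimizer $f$ is a smooth eigenfunction of the weighted Laplacian, with eigenvalue $\mu>0$.

Use the test function $\max(-1,\min(1,2\omega_d))$. Its gradient vanishes where $V>\Lambda/4$, and its modulus is $1$ where $V\ge3\Lambda/4$. Hence $\mu\le C_de^{-\Lambda/2}$.

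Define $a>0$ by $\Lambda^2a(a+d-2)=\mu$. Then

$$a\le C_de^{-\Lambda/2},\tag{6}$$

and $v_0=e^{as}f(\omega)$ solves $\nabla\cdot(A_0\nabla v_0)=0$ away from the origin. It is homogeneous of degree $a$, and its flux $\sigma_0=A_0\nabla v_0$ is homogeneous of degree $a-1$. So $v_0\in H^1_{\rm loc}(\mathbb R^d)$, and the equation holds weakly across the origin.

Use cylindrical coordinates $(\varrho,\varphi,z)$, where $(\varrho,\varphi)$ are polar coordinates for $(x_1,x_2)$. The construction is invariant under rotations and reflections of that plane. Thus $v_0$ and the cylindrical components of $\sigma_0$ are independent of $\varphi$, and $\sigma_0$ has no angular component.

*Step 2: splitting the singularity.* Put $\lambda=2^{-1/(d-2)}$ and consider the winding map

$$P_0(\varrho,\varphi,z)=(\lambda\varrho,2\varphi,\lambda z).$$

In orthonormal cylindrical frames its derivative is $\lambda\operatorname{diag}(1,2,1,\dots,1)$. By the symmetry and homogeneity just noted,

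$$v_0\circ P_0=\lambda^av_0,\qquad P_0^*\sigma_0=2\lambda^{d-2+a}\sigma_0=\lambda^a\sigma_0.\tag{7}$$

The dilation compensates for the doubling of the flux. This is possible only because $d\ne2$.

Choose a diffeomorphism $\Psi$, equal to the identity outside $B(0,\lambda/2)$, with $\Psi(\lambda e_1/4)=0$. Then $\Psi\circ P_0$ has exactly two zeros, $x_\pm=\pm e_1/4$. Near each of them it is a smooth orientation-preserving local diffeomorphism.

The disc theorem [22] says that an orientation-preserving diffeomorphism germ fixing a point extends to a diffeomorphism supported in any given ball about that point. Precompose $\Psi\circ P_0$ with two such diffeomorphisms to straighten it near $x_\pm$. We obtain a Lipschitz map $P$ and a radius $\rho<1/8$ such that:

- $\det\nabla P\ge c_d$ almost everywhere, and $P^{-1}(0)=\{x_+,x_-\}$;
- $P=P_0$ outside $B(0,1/2)$;
- $P(x)=x-x_\pm$ on $B_\pm=B(x_\pm,\rho)$.

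Both $P$ and $\rho$ depend only on $d$. Set

$$v_1=\lambda^{-a}v_0\circ P,\qquad A_1=P^*A_0,\qquad\sigma_1=A_1\nabla v_1=\lambda^{-a}P^*\sigma_0.$$

The eigenvalues of $A_1$ lie in $[c_d,C_d\Lambda^2]$. The field $\sigma_1$ is divergence free. Away from $x_\pm$ this is Piola's identity, and near $x_\pm$ the map $P$ is a translation.

By (7), $(v_1,\sigma_1)=(v_0,\sigma_0)$ outside $B(0,1/2)$. Put $b=(\rho/\lambda)^a<1$. On $B_\pm$, with $y=(x-x_\pm)/\rho$, homogeneity gives

$$v_1(x)=b\,v_0(y),\qquad\sigma_1(x)=b\rho^{-1}\sigma_0(y).\tag{8}$$

So one singularity has become two, while the solution and its flux are unchanged outside $B(0,1/2)$.

*Step 3: iteration.* Define $(v_{n+1},\sigma_{n+1},A_{n+1})$ to equal $(v_1,\sigma_1,A_1)$ outside $B_+\cup B_-$, and to equal

$$\big(b\,v_n(y),\ b\rho^{-1}\sigma_n(y),\ A_n(y)\big)\quad\text{on }B_\pm.$$

By induction, $(v_n,\sigma_n)=(v_0,\sigma_0)$ outside $B(0,1/2)$. By (8), the two definitions of the solution and of the flux therefore agree near $\partial B_\pm$. Hence $v_n\in H^1_{\rm loc}(\mathbb R^d)$ and $\nabla\cdot(A_n\nabla v_n)=0$ for every $n$.

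Every value of $A_n$ is a value of $A_1$, so the contrast does not grow with $n$. Since $b<1$, the functions $v_n$ are locally uniformly bounded. Moreover, $B(0,1)$ contains $2^n$ disjoint balls of radius $\rho^n$, on each of which the oscillation of $v_n$ is $b^n\operatorname{osc}_{B(0,1)}v_0$.

*Step 4: counting.* Rescale $B(0,1)$ to the ball inscribed in $Q$. Normalize the values of $v_n$ on $\Omega$ to $[0,1]$ by an affine map independent of $n$. Each small ball lies in $3R$ for a dyadic cube $R\subset Q$ of comparable size, and each such cube serves at most $C_d$ balls.

Lemma 4 replaces $A_n$ by a scalar diffusivity of contrast at most $C_d\Lambda^2$, with an arbitrarily small change in these oscillations. Thus $T_K(cb^n)\ge c_d2^n$ for $K=C_d\Lambda^2$ and all $n$. By (6),

$$\gamma_d(K)\ge\frac{\log2}{\log(1/b)}=\frac{\log2}{a\log(\lambda/\rho)}\ge c_de^{\Lambda/2}.$$

Taking $\Lambda=\sqrt{K/C_d}$ completes the proof. ∎

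*Note: the exponent already exceeds $d$ at moderate contrast.* The planar checkerboard solution of [10] is homogeneous of degree $a=\frac4\pi\arctan K^{-1/2}$. Extend it to be constant in $x_3$. Counting cubes along its singular line gives $\gamma_3(K)\ge1/a$. Therefore $\gamma_3(K)>3$ whenever $K>7+4\sqrt3\approx13.9$.

*Note: the norm matters.* By Lemma 3 and Caccioppoli's inequality, the slices $u(\cdot,t)$ are bounded in $H^1_{\rm loc}$. So $O(\varepsilon^{-d})$ neurons give them $L^2$ error $\varepsilon$ at every contrast [3]. At high contrast in three dimensions, uniform accuracy is far more expensive than mean-square accuracy.

## 5 Conclusions

For the heterogeneous Fisher–KPP equation, the optimal network size has the same exponent as an adaptive partition for the underlying diffusion. Two layers attain this exponent in every dimension, and neither the time variable nor the reaction changes it. The contrast does not affect it in one or two dimensions. From three dimensions on, singularities can multiply at fixed contrast, and the exponent grows like $\exp(\Theta(\sqrt K))$.

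These are worst-case interior results about the existence of networks, and the hardest medium may depend on the accuracy. Several questions remain:

1. Find the largest $K$ with $\gamma_3(K)=3$, and the sharp asymptotics of $\log\gamma_d(K)$.
2. Extend the result up to the boundary and to time-dependent media.
3. Determine whether a training algorithm can attain the optimal exponent.

## Appendix

We write $\hat g(\xi)=\int g(y)e^{-i\xi\cdot y}dy$. Fix a real radial Schwartz function $\phi$ with $\hat\phi=1$ for $|\xi|\le1/4$ and $\hat\phi=0$ for $|\xi|\ge1/2$. Let $S_j$ be the Fourier multiplier $\hat\phi(2^{-j}\xi)$ in the variable $x$. In both proofs it suffices to reach error $C\varepsilon$.

### A Proof of Theorem A

For $j\in\mathbb Z$, put $f_j=(S_j-S_{j-1})f$. Then

$$\|\partial_t^mf_j\|_\infty\le C2^{-|j|}\qquad(0\le m\le5).$$

This follows from the Lipschitz bound when $j\ge0$, and from compact support when $j<0$. So $f=\sum_jf_j$, and we may discard all $|j|>J:=\lceil\log_2(1/\varepsilon)\rceil$.

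The partial Fourier transform $\hat f_j(\xi,t)$ is supported where $2^{j-3}\le|\xi|\le2^{j-1}$ and $t\in I$. For fixed $\xi$, expand it in a Fourier series in $t$ with period $2\pi2^j/|\xi|$, which exceeds the length of $I$. For $t\in I$ this gives

$$f_j(x,t)=\sum_{k\in\mathbb Z}G_{jk}(x+k2^{-j}t),\qquad\hat G_{jk}(\xi)=\frac{2^{-j}|\xi|}{2\pi}\int\hat f_j(\xi,t)e^{-ik2^{-j}\xi t}\,dt.$$

The functions $G_{jk}$ are real. For $k\ne0$, integrate by parts five times in $t$. On the relevant annulus, the resulting multiplier agrees with a fixed smooth compactly supported function of $2^{-j}\xi$, so it is bounded on $L^\infty$ uniformly in $j$. Therefore

$$\|G_{jk}\|_\infty+2^{-j}\|G_{jk}'\|_\infty\le C2^{-|j|}(1+|k|)^{-5}.$$

We may thus discard all $|k|>1/\varepsilon$.

On $[0,1]^2$, the argument of $G_{jk}$ ranges over an interval of length $1+|k|2^{-j}$. On this interval the total variation of $G_{jk}$ is at most $C(1+|k|)^{-4}$. Piecewise linear interpolation approximates it within $\varepsilon J^{-1}(1+|k|)^{-2}$ using at most $C+CJ\varepsilon^{-1}(1+|k|)^{-2}$ neurons. Summing over $j$ and $k$ gives error $C\varepsilon$ with at most $CJ^2/\varepsilon$ neurons. ∎

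### B Proof of Theorem B

We first treat band-limited functions. The proof combines the Radon representation used in [5] with a weighted form of the sampling argument in [2].

**Lemma 7.** *Let $p\ge2$ and $n\ge 2$. Suppose that $g:\mathbb R^n\to\mathbb R$ satisfies $\|g\|_p\le B$ and that $\hat g$ is supported in the unit ball. For $0<\delta\le B$ and $\rho\ge2$, a two-layer network with at most $C(B/\delta)^p\log(\rho B/\delta)$ neurons is within $C\delta$ of $g$ on $\{|y|\le\rho\}$.*

**Proof of Lemma 7.** Divide by $\delta$, so that $\delta=1\le B$. Choose a real radial Schwartz function $\psi$ with $\hat\psi=1$ on the unit ball and $\hat\psi=0$ for $|\xi|\ge2$. The sampling theorem gives $g=\sum_{k\in\mathbb Z^n}g(k)\psi(\cdot-k)$. The identity $g=g*\psi$ and Hölder's inequality give $\sum_k|g(k)|^p\le CB^p$.

Delete the terms with $|g(k)|\le1$, at a uniform error of at most $C$. There remains a finite sum $g_1=\sum_kc_k\psi(\cdot-k)$, which we may assume to be nonzero. Since $p\ge2$,

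$$\sum_k(|c_k|+c_k^2)\le CB^p.$$

The hat function $E(s)=(1-|s|)_+$ is a combination of three ReLUs, and $\hat E$ has no zero on $[-2,2]$. For $\omega\in S^{n-1}$ and $b\in\mathbb R$, define the real function

$$H(\omega,b)=\frac1{2(2\pi)^n}\int_{\mathbb R}\frac{\hat g_1(\tau\omega)|\tau|^{n-1}}{\hat E(\tau)}e^{i\tau b}\,d\tau.$$

Fourier inversion in polar coordinates gives

$$g_1(y)=\iint H(\omega,b)E(\omega\cdot y-b)\,db\,d\omega.$$

By Plancherel's theorem and $|\tau|\le2$, we have $\|H\|_2^2\le C\|g_1\|_2^2\le C\sum_kc_k^2$. Also, $H(\omega,b)=\sum_kc_kH_0(b-\omega\cdot k)$ for a fixed function $H_0$. Its Fourier transform is Lipschitz and compactly supported, so $H_0\in L^1(\mathbb R)$. Hence

$$Z:=\iint(|H|+H^2)\le CB^p.$$

Draw $M$ independent pairs $(\omega_i,b_i)$ with density $(|H|+H^2)/Z$, and set

$$h(y)=\frac ZM\sum_{i=1}^M\frac{\operatorname{sgn}H(\omega_i,b_i)}{1+|H(\omega_i,b_i)|}\,E(\omega_i\cdot y-b_i).$$

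Then $\mathbb Eh(y)=g_1(y)$. Each term, including the factor $Z/M$, is bounded by $Z/M$. The sum of their variances is at most

$$\frac ZM\iint\frac{|H|}{1+|H|}E(\omega\cdot y-b)^2\,db\,d\omega\le\frac{CZ}M.$$

Bernstein's inequality gives $\mathbb P(|h(y)-g_1(y)|>1)\le2e^{-cM/Z}$.

Both $h$ and $g_1$ are $Z$-Lipschitz. Take a net of the ball with mesh $1/(1+Z)$ and at most $(C\rho(1+Z))^n$ points. For $M=\lceil CB^p\log(\rho B)\rceil$ with $C$ large, a union bound gives a realization with error at most $1$ on the net. Its error on the ball is at most $3$, and it has $3M$ neurons. ∎

**Proof of Theorem B.** Let $\mathcal M$ be convolution in $t$ with the one-dimensional version of $\phi$ at scale $\ell=\varepsilon^{1/m}$. All moments of positive order of this kernel vanish, so $\|f-\mathcal Mf\|_\infty\le C\varepsilon$. With $J=\lceil\alpha^{-1}\log_2(1/\varepsilon)\rceil$, the Hölder bound then gives

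$$\|f-\mathcal MS_Jf\|_\infty\le C\varepsilon.$$

Write $\mathcal MS_Jf=\sum_{j=0}^Jg_j$, where $g_0=\mathcal MS_0f$ and $g_j=\mathcal M(S_j-S_{j-1})f$ for $j\ge1$. The kernel of $S_j-S_{j-1}$ has mean zero, so the assumed $L^p$ bound gives

$$\|g_j\|_{L^p(\mathbb R^{d+1})}^p\le C2^{-jd}.$$

In the variables $y=(2^jx,t/\ell)$, the Fourier transform of $g_j$ is supported in the unit ball, and $\|g_j\|_p^p\le C/\ell$. The cube $[0,1]^{d+1}$ lies in a ball of radius $C(2^J+1/\ell)$.

Apply Lemma 7 to each $g_j$ with $\delta=\varepsilon/(J+1)$. A linear change of variables does not alter the number of neurons. The sum of the resulting networks has error at most $C\varepsilon$, and its number of neurons is at most

$$C(J+1)\,\ell^{-1}\Big(\frac{J+1}{\varepsilon}\Big)^p\log\frac1\varepsilon\le C\varepsilon^{-p-1/m}\log^{p+2}\frac1\varepsilon.$$

∎
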